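# The Closure Problem for Ball Ensembles: Balls Generate Every Regular Rational Arc in Three-Dimensional Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial Ensemble Logic presents an image by finite unions of balls. Without variables, its formulas act on them by Boolean operations, translation, dilation and erosion. Unions of balls are not closed under these operations, so formulas are evaluated in the semi-algebraic sets. We ask how much of that domain the operations generate. The main result is a universality theorem of Kempe's type in $\mathbb R^3$. Let a compact curve be parametrized, with nonvanishing velocity, by arithmetic operations and square roots of positive quantities, with real algebraic coefficients. Then it is exactly the support, on a record of one ball, of a variable-free formula with rational constants. This covers every regular rational spline with such coefficients. Every real algebraic point is definable in the same way. The hypothesis on the velocity cannot be dropped, and no support of a variable-free formula over balls has a flat face. In the plane, by contrast, a fixed variable-free formula over $n$ disks has a support bounded by $O(n)$ circular arcs and points. It is computable in $O(n\log n)$ steps of exact real arithmetic with square roots.

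## 1. Introduction

A query on a segmented image builds new regions from the annotated ones. It thickens a vessel, removes a lesion, or keeps the locations at which a probe fits. An exact evaluator needs a class of shapes that contains all these intermediate regions, and its cost depends on how large that class must be.

Zhang's *Spatial Ensemble Logic* [17] makes the question precise. A record lists finitely many closed balls for each label, and the modal operators translate, dilate and erode. On the line, finite unions of intervals suffice for evaluation. In dimension $k\ge2$, Zhang shows that finite unions of balls do not. He passes to the semi-algebraic sets, and asks whether there is a calculus that stays with the elements [17, Section 9.4, Problem 1].

For formulas without variables there is reason to hope for one. They have no means of multiplying coordinates, and in space their first products are modest. Two spheres meet in a circle, the dilation of a circle is bounded by a torus, and a torus meets a sphere in a quartic curve. It is not evident that even a straight segment can be reached.

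We show that in $\mathbb R^3$ these operations reach every compact curve that has a regular parametrization by arithmetic operations and square roots (Theorem 2.3). The curve is obtained exactly, and the construction stays inside $\mathbb R^3$. If the coefficients are real algebraic, one ball and rational constants suffice. Thus any class of shapes that contains a rational ball and is closed under the operations contains all such curves, and the tubes of rational calibre around them.

The proof treats a pair of tangent shapes as the bar of a linkage. A dilation followed by an erosion transports a curve along its normals. Four such transports form a Peaucellier cell, which performs an inversion. A cell with two different bar lengths performs the passage from the Poincaré model of hyperbolic space to the Klein model. This turns Möbius transformations into projective ones, and the two together yield arithmetic on the coordinates of a curve.

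### 1.1. Contributions

1. *Transformations* (Sections 3 and 4). Definability of an arc in $\mathbb R^3$ is invariant under rational Möbius transformations. For arcs of nonzero curvature it is also invariant under rational projective transformations. Every real algebraic point is definable from rational data (Proposition 4.6).
2. *Universality* (Section 5). Every regular square-root curve is definable from balls, with rational constants if its coefficients are real algebraic (Theorem 2.3).
3. *Scope* (Section 6). No family of elements of bounded degree represents all supports in space (Corollary 6.1). Over balls, the faces of variable-free supports lie on spheres and pipe surfaces (Proposition 6.2), and the cuspidal arc $(t^4,t^5,t^6)$ is not definable (Proposition 6.3).
4. *The plane* (Section 7). For a fixed variable-free formula, supports over disks have linear size. Each of their pieces depends on boundedly many elements (Theorem 7.1).

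For variable-free formulas, then, the step that forces shapes of unbounded degree is the one from dimension two to dimension three.

### 1.2. Related work

*Morphology and solid modelling.* The operations are those of mathematical morphology [15]. Rossignac and Requicha [14] added them to constructive solid geometry and described the canal surfaces that offsets produce. Proposition 6.2 is a form of their observation. The closing of a union of balls, with its spherical and toroidal faces, is the molecular surface [4]. We know of no earlier universality theorem for these operations in $\mathbb R^3$.

*Linkages.* Kempe [8] showed that linkages trace plane algebraic curves; see [6] for a complete proof and [9] for rational space curves. We borrow the inversor of Peaucellier [11]. The other parts of Kempe's construction are not available, since our bars must be normal to the curves traced by both of their ends.

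*Birational geometry.* Proposition 5.2 replaces one coordinate at a time. This idea is familiar from the theorem of Mella and Polastri [10] that birational embeddings of codimension at least two are Cremona equivalent.

*Planar offsets.* The closure of circular-arc regions under offsetting is classical. So is the computation of one offset from a Voronoi diagram [16]; see [1] for a fixed sequence of offsets of a polygon. The additional step in Theorem 7.1 is that low density, in the sense of [2], survives all the operations. This controls the intersections.

### 1.3. Organization

Section 2 states the main theorem, and Sections 3–5 prove it. Section 7 can be read directly after Section 2. Open problems are collected in Section 8.

## 2. Constant Formulas and the Closure of Balls

### 2.1. The operations

We use the standard inner product and norm, and write $B(c,r)$ for an open ball. *Dilation* and *erosion* are
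$$\Diamond_rX=\{y\mid \operatorname{dist}(y,X)<r\},\qquad \Box_rX=\{y\mid B(y,r)\subseteq X\}=(\Diamond_r(X^c))^c .$$

Following [17], a *ball-GEL* (geometric element ensemble) assigns to each atomic proposition a finite list of closed balls of radius $\ge0$. The *support* of the proposition is their union. A *constant formula* is built from atomic propositions by the Boolean connectives and the operators $\varphi_c$, $\Diamond_r\varphi$ and $\Box_r\varphi$ with constant parameters. On supports, these operators act as translation by $-c$, dilation and erosion. The formula is *rational* if all its parameters are rational. Supports are semi-algebraic, uniformly in the parameters, by quantifier elimination [17, Section 5].

Let $\varepsilon_0$ be the ball-GEL over $\mathbb R^3$ with one proposition $p$, which holds on the closed unit ball. The support of $\Box_1p$ is $\{0\}$.

**Definition 2.1** (Closure of balls). Let $F$ be $\mathbb Q$ or $\mathbb R$. Then $\mathfrak M(F)$ is the smallest family of subsets of $\mathbb R^3$ that contains $\{c\}$ for every $c\in F^3$ and is closed under the Boolean operations and under $\Diamond_r$ for every rational $r>0$.

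The family contains the open ball $\Diamond_r\{c\}$, the closed ball $\Box_1\Diamond_{r+1}\{c\}$ and their difference, a sphere. It is invariant under translations by $F^3$. It is also invariant under the *rational similarities* $x\mapsto\lambda Ax+b$, where $\lambda\neq0$, $b$ and the orthogonal matrix $A$ are rational. In particular, $\mathfrak M(\mathbb Q)$ consists exactly of the supports of rational constant formulas over $\varepsilon_0$.

### 2.2. The main theorem

**Definition 2.2** (Square-root curve). A *square-root curve* is a map $\gamma\colon[a,b]\to\mathbb R^3$ whose coordinates are expressions built from $t$ and real constants by $+,-,\times,/$ and $\sqrt{\ }$, with all denominators nonzero and all radicands positive on $[a,b]$. It is *regular* if $\gamma'$ vanishes nowhere. It is *effective* if $a$, $b$ and the constants are real algebraic.

The pieces of a rational spline are square-root curves. So are the arcs $(t,\sqrt{f(t)},0)$, for a polynomial $f$ positive on $[a,b]$. These lie on curves of arbitrary genus.

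**Theorem 2.3** (Universality). *Let $\gamma$ be a regular square-root curve in $\mathbb R^3$.*

(i) *The image of $\gamma$ belongs to $\mathfrak M(\mathbb R)$.*

(ii) *If $\gamma$ is effective, its image is the support over $\varepsilon_0$ of a rational constant formula. Such a formula is computable from $\gamma$.*

## 3. Tubes and Companions

In this section and the next, $F$ is either field unless it is specified.

### 3.1. Definable arcs

An *arc* is a germ at $t=0$ of a real analytic map $\gamma$ into $\mathbb R^3$ with $\gamma'(0)\ne0$. Its *base point* is $\gamma(0)$. It is *curved* if $\gamma'(0)$ and $\gamma''(0)$ are linearly independent. We use the same terms for germs in the plane.

An arc is *definable* if $\gamma(I)\in\mathfrak M(F)$ for arbitrarily small compact intervals $I$ with $0$ in their interior. It suffices that some member of $\mathfrak M(F)$ coincide with the arc near its base point, since one may intersect that member with small closed rational balls. We write $\gamma\sim\delta$ if both arcs are definable or neither is.

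For a point $y$ put $h_y(t)=|y-\gamma(t)|^2$. We say that $y$ *sees $\gamma$ at distance $r>0$* if
$$h_y(0)=r^2,\qquad h_y'(0)=0,\qquad h_y''(0)>0 .$$
If $r|\gamma''(0)|<|\gamma'(0)|^2$, this holds for every point of the circle of radius $r$ about $\gamma(0)$ in the normal plane.

**Lemma 3.1** (Tubes). *Let $y_0$ see a definable arc $\gamma$ at a rational distance $r$. Then some $T\in\mathfrak M(F)$ consists, near $y_0$, of the points $y$ with $h_y(t)=r^2$ and $h_y'(t)=0$ for some $t$ near $0$. Near $y_0$ it is an analytic surface, with normal $y_0-\gamma(0)$ at $y_0$.*

*Proof.* Choose $I$ with $X=\gamma(I)\in\mathfrak M(F)$, and a rational $s>0$, such that every $y\in B(y_0,2s)$ has the following properties: $y\notin X$, $h_y''>0$ on $I$, and $h_y'$ has a zero $\tau(y)$ in the interior of $I$. Then $\gamma(\tau(y))$ is the unique nearest point of $X$. By the implicit function theorem, $d(y)=\operatorname{dist}(y,X)$ is analytic on this ball. Its gradient is the unit vector $\nu(y)=(y-\gamma(\tau(y)))/d(y)$.

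Let $y\in B(y_0,s)$. If $d(y)\le r$, then $B(y,s)\subseteq\Diamond_{r+s}X$. For $0\le\sigma<s$, the point $y+\sigma\nu(y)$ has the same critical parameter as $y$, so its distance from $X$ is $d(y)+\sigma$. Hence the inclusion fails if $d(y)>r$. Thus
$$T=\Box_s\Diamond_{r+s}X\setminus\Diamond_rX$$
agrees with $\{d=r\}$ on $B(y_0,s)$. ∎

### 3.2. Companions

An analytic germ $\delta$ is a *companion* of an arc $\gamma$ if $\delta(0)$ sees $\gamma$ at a rational distance $r$ and, identically in $t$,
$$|\delta-\gamma|=r,\qquad\langle\delta-\gamma,\gamma'\rangle=0 .$$

**Lemma 3.2** (Companions).

(i) *If $\delta$ is a companion of $\gamma$, then $\langle\gamma'(0),\delta'(0)\rangle>0$, so that $\delta$ is an arc, and $\gamma$ is a companion of $\delta$.*

(ii) *Let a companion $\delta$ of a definable arc $\gamma$ lie on a sphere of rational radius about $0$. If $0,\gamma(0),\delta(0)$ are not collinear, then $\delta$ is definable.*

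(iii) *If $\gamma$ has definable companions $\delta_+,\delta_-$ and $\gamma(0),\delta_+(0),\delta_-(0)$ are not collinear, then $\gamma$ is definable.*

*Proof.* (i) Put $H(t,u)=|\gamma(t)-\delta(u)|^2$. On the diagonal, $H=r^2$ and $H_t=0$, and therefore $H_u=0$. Differentiating the last two identities gives, at $(0,0)$,
$$H_{uu}=H_{tt}=-H_{tu}=2\langle\gamma'(0),\delta'(0)\rangle .$$
By hypothesis $H_{tt}>0$, and both claims follow.

(ii) The tube of Lemma 3.1 at $\delta(0)$ and the sphere both contain $\delta$. Their normals $\delta(0)-\gamma(0)$ and $\delta(0)$ are independent. Near $\delta(0)$ their intersection is therefore a smooth curve, which must be $\delta$.

(iii) By (i), Lemma 3.1 applies to $\delta_\pm$ at the point $\gamma(0)$. The two tubes contain $\gamma$ and have independent normals, and we conclude as in (ii). ∎

### 3.3. The Peaucellier cell

For $|x|^2+a>0$ put
$$\Pi_a(x)=\frac{2x}{|x|^2+a}.$$
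This map is a local diffeomorphism wherever $|x|^2\neq a$. If $a=R^2-r^2$ and $|y|=R$, then
$$|y-x|^2-r^2=(|x|^2+a)\bigl(1-\langle y,\Pi_a(x)\rangle\bigr).\tag{3.1}$$
Thus $\Pi_a(x)$ determines the circle in which the sphere of radius $r$ about $x$ cuts the sphere of radius $R$ about $0$. Let $\xi=\Pi_a\gamma$. By (3.1), a point $y$ of norm $R$ sees $\gamma$ at distance $r$ exactly when
$$\langle y,\xi(0)\rangle=1,\qquad\langle y,\xi'(0)\rangle=0,\qquad\langle y,\xi''(0)\rangle<0.\tag{3.2}$$

**Lemma 3.3** (Cell). *Let $R,r_1,r_2$ be positive rationals and $a_i=R^2-r_i^2$. Let $\gamma_1,\gamma_2$ be arcs with $|\gamma_i(0)|^2\ne a_i$ and*
$$\Pi_{a_1}\gamma_1=\Pi_{a_2}\gamma_2=\xi .$$
*If two distinct points $y_+,y_-$ of norm $R$ satisfy (3.2), then $\gamma_1\sim\gamma_2$.*

*Proof.* We have $\xi'(0)\neq0$, and (3.2) shows that $\xi(0)$ and $\xi'(0)$ are independent. The equations $\langle y,\xi(t)\rangle=1$ and $\langle y,\xi'(t)\rangle=0$ therefore define a line that depends analytically on $t$. At $t=0$ it meets the sphere of radius $R$ in two points, hence transversally. The intersections form analytic germs $\delta_\pm$ with $\delta_\pm(0)=y_\pm$. By (3.1), they are companions of both $\gamma_1$ and $\gamma_2$.

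Suppose that $\gamma_1$ is definable, and let $E$ be the plane $\langle y,\xi(0)\rangle=1$. The line through $0$ and $\gamma_1(0)$ meets $E$ in its unique point of least norm. Neither $y_+$ nor $y_-$ is that point, since they are distinct and have equal norms. By Lemma 3.2(ii), $\delta_\pm$ are definable.

The point $\gamma_2(0)$ is not in $E$, because $|\gamma_2(0)|^2\ne a_2$. So it is not collinear with $y_\pm$, and $\gamma_2$ is definable by Lemma 3.2(iii). The hypotheses are symmetric in the two arcs. ∎

## 4. Transformations That Preserve Definability

### 4.1. Möbius transformations

Let $\iota(x)=x/|x|^2$. A *rational Möbius map* is a composite of rational similarities and copies of $\iota$, acting on $\mathbb R^3\cup\{\infty\}$. It preserves $\mathbb Q^3\cup\{\infty\}$. At a general rational point, its derivative is a rational multiple of a rational orthogonal matrix. A Möbius map that fixes $\infty$ is a similarity. Hence a rational Möbius map is either a rational similarity or a map $x\mapsto\iota(x-c)$ followed by one. Here $c\in\mathbb Q^3$ is its *pole*.

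**Proposition 4.1** (Möbius invariance). *If $g$ is a rational Möbius map that is finite at the base point of an arc $\gamma$, then $\gamma\sim g\gamma$.*

*Proof.* First let $g=\iota$, and suppose that the tangent line of $\gamma$ at $x=\gamma(0)$ misses the origin. Choose a rational $r$ so small that $x+r\nu$ sees $\gamma$ for every unit normal $\nu$. Choose a rational $R$ such that $a=R^2-r^2$ is close to $|x|^2$ and different from it. The point $x+r\nu$ has norm $R$ exactly when
$$2r\langle x,\nu\rangle=a-|x|^2 .$$
Since $x$ has a nonzero component in the normal plane, this equation has two solutions $\nu$ when $a$ is close enough to $|x|^2$. Moreover $\Pi_a\circ(a\iota)=\Pi_a$. Lemma 3.3, with $r_1=r_2=r$, gives $\gamma\sim a\iota\gamma\sim\iota\gamma$.

This proves the claim whenever the pole $c$ of $g$ is off the tangent line. If it is on that line, choose a rational $c_1$ off the line and put $g_1(x)=\iota(x-c_1)$. Then $\gamma\sim g_1\gamma$. The map $g_1$ takes the tangent line to a circle that is tangent to $g_1\gamma$ and passes through $g_1(c)$, the pole of $gg_1^{-1}$. A circle meets a tangent line only once, so this pole is off the tangent line of $g_1\gamma$. Hence $g_1\gamma\sim g\gamma$. ∎

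### 4.2. Projective transformations

The *principal normal* $n$ of a curved arc $\xi$ is the normalized component of $\xi''(0)$ orthogonal to $\xi'(0)$. We say that $\xi$ *bends inwards* if it is curved, $|\xi(0)|<1$ and $\langle\xi(0),n\rangle<0$.

A projective map $P$ takes lines to lines, so $(P\xi)''(0)-DP\,\xi''(0)$ is parallel to $(P\xi)'(0)$. Hence $P$ takes curved arcs to curved arcs. The new principal normal is a continuous function of $P$ and of the base point, tangent direction and principal normal of $\xi$.

**Lemma 4.2** (From the Poincaré model to the Klein model). *Let $\gamma$ be an arc in the open unit ball. If $\xi=\Pi_1\gamma$ bends inwards, then $\gamma\sim\xi$.*

*Proof.* Let $m$ be the component of $\xi(0)$ orthogonal to $\xi'(0)$. Bending inwards gives $\langle m,\xi''(0)\rangle<0$. Thus $y_0=m/|m|^2$ satisfies (3.2). It is the point of least norm on the line defined by the two equations in (3.2), and $|y_0|>1$.

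The numbers $R=(\lambda+1/\lambda)/2$, for rational $\lambda>1$, are dense in $(1,\infty)$, and for them $\sqrt{R^2-1}$ is rational. Take such an $R$ slightly larger than $|y_0|$. The line has two points of norm $R$. They are near $y_0$, so they satisfy (3.2).

The map $\Pi_0=2\iota$ is an involution. Apply Lemma 3.3 with $a_1=1$, $a_2=0$ and $\gamma_2=\Pi_0\xi$. It gives $\gamma\sim\Pi_0\xi$, and $\Pi_0\xi\sim\xi$ by Proposition 4.1. ∎

The map $\Pi_1$ is a diffeomorphism of the open unit ball, the classical isometry from the Poincaré model to the Klein model [13]. For $|b|<1$, the hyperbolic translation
$$g_b(x)=b+(1-|b|^2)\,\iota(\iota(x)+b)$$
preserves the ball, takes $0$ to $b$, and has inverse $g_{-b}$. It satisfies $\Pi_1g_b=\Lambda_b\Pi_1$ for a projective map $\Lambda_b$ that depends continuously on $b$. For rational $b$, the map $g_b$ is a rational Möbius map and $\Lambda_b$ has rational coefficients. Proposition 4.1 and Lemma 4.2 then give
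$$\xi\sim\Lambda_b\xi\quad\text{whenever both arcs bend inwards.}\tag{4.1}$$

**Proposition 4.3** (Projective invariance). *Let $\xi$ be a curved arc, and let $P$ be a projective transformation with coefficients in $F$ that is finite at $\xi(0)$. Then $\xi\sim P\xi$.*

*Proof.* For $b=(0,0,\beta)$, with $\beta>0$ small and rational, write $\Lambda=\Lambda_b$. Explicitly,
$$\Lambda(x,y,z)=\frac{(x,\,y,\,s+cz)}{c+sz}=\Bigl(0,0,\frac cs\Bigr)+\frac{(x,\,y,\,-1/s)}{c+sz},$$
where $c=(1+\beta^2)/(1-\beta^2)$ and $s=2\beta/(1-\beta^2)$.

*Rational affine maps.* Let $A_u$ be either the one-parameter group of shears $(x+uz,y,z)$ or that of stretches $(x,y,uz)$, $u>0$. In the first case let $H_w$ be the translation by $(w/s,0,0)$. In the second, let it be the homothety with centre $(0,0,c/s)$ and ratio $1/w$. By the formula for $\Lambda$, the map $\Lambda^{-1}H_w\Lambda$ is $A_w$ followed by a translation, which is rational if $w$ is.

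Fix a real parameter $u_0$. Choose $v\in\mathbb Q^3$ so that $\zeta_u=A_u\xi+v$ bends inwards for $u=u_0$. Choose $\beta$ so small that $\Lambda\zeta_{u_0}$ also bends inwards. Let $u,u'$ be rationals near $u_0$, and let $A_w=A_{u'}A_u^{-1}$. Then $H_w$ is a rational similarity near the identity, so all four arcs in the chain
$$\zeta_u\sim\Lambda\zeta_u\sim H_w\Lambda\zeta_u\sim\Lambda^{-1}H_w\Lambda\zeta_u$$
bend inwards. The outer equivalences hold by (4.1). Hence $A_u\xi\sim A_{u'}\xi$ for all rationals $u,u'$ in an open interval about $u_0$.

Covering a compact interval of parameters by such intervals gives $\xi\sim A_u\xi$ for every rational $u$. Shears, stretches and signed permutations generate $\mathrm{GL}_3(\mathbb Q)$.

*Rational projective maps.* Suppose that $P$ is not affine. After a rational affine change of $\xi$, we may assume that $P$ sends the plane $z=0$ to infinity and that $z>0$ at $\xi(0)$. Let $n$ be the principal normal of $\xi$. The maps
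$$A(v)=\lambda v+(a_1,a_2,-c/s),\qquad \lambda>0,$$
preserve tangent directions and principal normals. They take $z=0$ to the plane that $\Lambda$ sends to infinity. For each $\beta$, rational $\lambda,a_1,a_2$ can place $A\xi(0)$ arbitrarily near $-n/2$. For small $\beta$, both $A\xi$ and $\Lambda A\xi$ then bend inwards. The map $\Lambda AP^{-1}$ is rational and affine, so
$$\xi\sim A\xi\sim\Lambda A\xi\sim P\xi .$$

*Real coefficients.* Let $F=\mathbb R$, so that all translations $T_v$ preserve definability. Put $J(x,y,z)=(x,y,1)/z$. For real $a\ne0$, the map $JT_{(a,0,0)}J$ is the shear $(x+az,y,z)$. The map
$$JT_{(0,0,a)}JT_{(0,0,-1/a)}J$$
is affine with linear part $\operatorname{diag}(a^{-1},a^{-1},-a^{-2})$. After a general translation of the arc, all intermediate base points are finite, so these maps preserve definability. With signed permutations and translations, they generate the real affine group. Every other projective map has the form $A_1JA_2$ with $A_1,A_2$ affine. ∎

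**Lemma 4.4** (Lifting). *Let $\gamma=(x,y,z)$ be an arc with $z(0)\neq0$. If $\gamma^*=(x,y,x^2+y^2+z^2)$ is curved, then $\gamma\sim\gamma^*$.*

*Proof.* We first show that $\delta\sim\Pi_1\delta$ for every arc $\delta$ in the unit ball such that $\xi=\Pi_1\delta$ is curved. For $b_1=-\delta(0)$, the arc $\Lambda_{b_1}\xi$ has base point $0$. Let $n$ be its principal normal. For $b_2=-\epsilon n$ with small $\epsilon>0$, the arc $\Lambda_{b_2}\Lambda_{b_1}\xi$ bends inwards. This condition is open, so we may perturb $b_1,b_2$ to rational points. Proposition 4.1, Lemma 4.2 and Proposition 4.3 now give
$$\delta\sim g_{b_2}g_{b_1}\delta\sim\Lambda_{b_2}\Lambda_{b_1}\xi\sim\xi .$$

By reflection, assume $z(0)>0$. The rational Möbius map $g(v)=2\iota(v+e_3)-e_3$ takes the upper half-space into the unit ball, and
$$\Pi_1g(v)=\frac{(2v_1,\,2v_2,\,1-|v|^2)}{1+|v|^2}.$$
So $\Pi_1g\gamma$ is a rational projective image of $\gamma^*$, and $\gamma\sim g\gamma\sim\Pi_1g\gamma\sim\gamma^*$. ∎

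### 4.3. Arithmetic in one coordinate

Fix a curved plane arc $\alpha=(x,y)$. For every analytic germ $z$, the arc $(\alpha,z)$ is curved. Write $z\approx w$ for $(\alpha,z)\sim(\alpha,w)$.

A *factor* is a germ of one of two kinds:

- an affine function $\ell(x,y)$ with coefficients in $F$ that is nonzero at $\alpha(0)$;
- a polynomial $Q(x,y)=|A(x,y,1)|^2$ with $A\in\mathrm{GL}_3(F)$.

Let $\mathcal A(\alpha)$ be the ring of germs $f(x,y)/m$, where $f$ is a polynomial over $F$ and $m$ is a product of factors.

**Proposition 4.5** (Arithmetic).

(i) *If $z(0)\ne0$, then $z\approx z^2$.*

(ii) *If $z(0)\neq0$ and $m$ is a factor, then $z\approx z/m$.*

(iii) *For every $z$ and every $f\in\mathcal A(\alpha)$, we have $z\approx z+f$.*

*Proof.* Translations and reflection give $z\approx z+c$ for $c\in F$, and $z\approx-z$.

(i) Put $q=x^2+y^2$. Apply Lemma 4.4 to $(\lambda x,\lambda y,z)$ and use affine invariance. This gives $z\approx z^2+\lambda^2q$ for rational $\lambda>0$, whenever $z(0)\ne0$.

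For an arbitrary germ $w$, choose a rational $C$ so large that $w+C=u^2+\frac9{16}q$ for an analytic $u$ with $u(0)>0$. Then
$$w\approx u^2+\tfrac9{16}q\approx u\approx u^2+\tfrac{25}{16}q\approx w+q .$$
Taking $w=z^2$ gives $z\approx z^2+q\approx z^2$.

(ii) Let $u(0)\neq0$. We show that $u\approx u^2/m$.

For $m=\ell$, complete $\ell$ to a basis $\ell,\ell_1,\ell_2$ of the affine functions over $F$. The plane arc $\tilde\alpha=(\ell_1/\ell,\ell_2/\ell)$ is curved. Projective invariance, and (i) over $\tilde\alpha$, give
$$(\alpha,u)\sim(\tilde\alpha,u/\ell)\sim(\tilde\alpha,u^2/\ell^2)\sim(\alpha,u^2/\ell).$$

For $m=Q$, with $J$ as above, we have $\iota AJ(x,y,u)=AJ(x,y,Q/u)$. Hence $u\approx Q/u$ by Propositions 4.1 and 4.3. Using this twice, and (i) once, gives
$$u\approx Q/u\approx Q^2/u^2\approx u^2/Q .$$

In both cases $u^2\approx u\approx u^2/m$. Every $z$ with $z(0)\ne0$ has the form $\pm u^2$.

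(iii) Let $m$ be a product of factors and inverses of factors, and let $c\in F$. For a large rational $C$, part (ii) gives
$$z\approx z+C\approx\frac{z+C}m\approx\frac{z+C}m+c\approx z+C+cm\approx z+cm .$$
Such products span $\mathcal A(\alpha)$ over $F$. Indeed, every polynomial is a combination of monomials in $x-a$ and $y-b$, for rationals $a\ne x(0)$ and $b\ne y(0)$. ∎

### 4.4. Algebraic points

The circle $x^2+y^2=16$, $z=0$, is the intersection of the spheres of radius $5$ about $(0,0,\pm3)$. The projective map
$$(x,y,z)\mapsto\frac{(8x,\,4(1-y),\,z)}{1+y}$$
takes the parabola $y=x^2$, $z=0$, into this circle. By Proposition 4.3, *every arc of the parabola is definable*.

**Proposition 4.6** (Algebraic points). *For every point $a\in\mathbb R^3$ with real algebraic coordinates, $\{a\}\in\mathfrak M(\mathbb Q)$.*

*Proof.* Take $F=\mathbb Q$. Let $\theta$ be a real root of a nonzero rational polynomial $f$, and put $x=\theta+t$. The arc $(x,x^2,0)$ is definable. By Proposition 4.5(iii), so is $(x,x^2,f(x))$. Short pieces of the two arcs meet exactly in $(\theta,\theta^2,0)$.

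The set of points $a$ with $\{a\}\in\mathfrak M(\mathbb Q)$ is invariant under rational similarities. It is also closed under addition: translating a construction of $\{b\}$ by $a$ gives a construction of $\{a+b\}$ from rational translates of $\{a\}$. It therefore contains the midpoint $(\theta,0,0)$ of the points $(\theta,\pm\theta^2,0)$. Permuting coordinates and adding gives every algebraic point. ∎

## 5. Universality in Space

An expression can have many intermediate values, while an arc has three coordinates. We store all the intermediate values in two coordinates that generate their function field. In Sections 5.1 and 5.2, $F=\mathbb R$.

### 5.1. Faithful arcs

A *function field* is here a finite extension $K$ of $\mathbb R(t)$ inside the field of real meromorphic germs at $0$. A *place* of $K$ is a valuation ring $V$ with $\mathbb R\subseteq V\subsetneq K$. Its residue field is $\mathbb R$ or $\mathbb C$. A function *vanishes* at $V$ if it lies in the maximal ideal of $V$. A nonzero function has finitely many zeros and poles. The analytic germs in $K$ form a place $\mathcal O$, with maximal ideal $t\mathcal O$ and residue field $\mathbb R$. Both $K$ and $\mathcal O$ are closed under differentiation.

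An arc $\gamma$, in the plane or in space, is *over $K$* if its coordinates lie in $\mathcal O$. It is *faithful* if $\mathcal O$ is the only place at which all coordinates of $\gamma-\gamma(0)$ vanish.

**Lemma 5.1** (Local ring). *If $\alpha$ is a faithful curved plane arc over $K$, then $\mathcal A(\alpha)=\mathcal O$.*

*Proof.* Write $\mathcal A=\mathcal A(\alpha)$; clearly $\mathcal A\subseteq\mathcal O$. Let a place $V$ contain $\mathcal A$, and let $(\bar x,\bar y)\in\mathbb C^2$ be the residue of $\alpha$ at $V$. Factors are units of $\mathcal A$, so none is zero at $(\bar x,\bar y)$.

Suppose that this point is not real. Then $(\bar x,\bar y,1)=u+iv$ with $u,v\in\mathbb R^3$ independent. An inner product for which $u,v$ are orthonormal gives a factor $Q$ that is zero there, a contradiction. If the point is real and different from $\alpha(0)$, some factor $\ell$ is zero there. So the residue is $\alpha(0)$, and $V=\mathcal O$ by faithfulness.

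The integral closure of $\mathcal A$ in $K$ is the intersection of the valuation rings that contain it, and hence is $\mathcal O$. In particular $\mathcal A$ is local, with maximal ideal $\mathfrak m=\mathcal A\cap t\mathcal O$. It is a localization of a finitely generated $\mathbb R$-algebra, and $K$ is finite over its fraction field. By finiteness of normalization, $\mathcal O$ is a finite $\mathcal A$-module.

Since $\alpha'(0)\neq0$, some element of $\mathfrak m$ has a simple zero at $0$. Thus $\mathcal O=\mathbb R+\mathfrak m\mathcal O$, and Nakayama's lemma gives $\mathcal O=\mathcal A$. ∎

**Proposition 5.2** (Birational invariance). *Any two faithful curved arcs $\gamma,\delta$ in $\mathbb R^3$ over the same function field satisfy $\gamma\sim\delta$.*

*Proof.* Translate both base points to $0$. Call a plane arc *good* if it is faithful and curved.

Let $u\in\mathcal O$ have a simple zero at $0$. We claim that, for all $c\in\mathbb R^3$ outside finitely many proper subspaces, $v=\langle c,\delta\rangle$ has a simple zero at $0$ and $(u,v)$ is good. There are finitely many places $V\ne\mathcal O$ at which $u$ vanishes. For each, the vectors $c$ for which $v$ vanishes at $V$ form a subspace. It is proper because $\delta$ is faithful. The conditions $v'(0)=0$ and $(u'v''-u''v')(0)=0$ also define proper subspaces, because $\delta$ is curved. This proves the claim, which applies equally to $\gamma$.

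We can therefore choose linear forms $u_1,u_2$ in $\gamma$ and $v_1,v_2$ in $\delta$ such that $(u_1,u_2)$, $(u_1,v_1)$ and $(v_1,v_2)$ are good. Complete them to invertible linear images $(u_1,u_2,u_3)$ of $\gamma$ and $(v_1,v_2,v_3)$ of $\delta$.

By Lemma 5.1 and Proposition 4.5(iii), the coordinate outside a good pair may be replaced by any element of $\mathcal O$. With affine invariance this gives
$$\gamma\sim(u_1,u_2,u_3)\sim(u_1,u_2,v_1)\sim(u_1,v_2,v_1)\sim(v_3,v_2,v_1)\sim\delta .\qquad∎$$

### 5.2. Square roots and descent

Call $K$ *realized* if some faithful curved arc in $\mathbb R^3$ over $K$ is definable. By Proposition 5.2, all such arcs then are. The parabola $(t,t^2,0)$ shows that $\mathbb R(t)$ is realized.

**Lemma 5.3** (Square roots). *If $K$ is realized, $g\in\mathcal O$ and $g(0)>0$, then $K'=K(\sqrt g)$ is realized.*

*Proof.* Assume $K'\neq K$. The preceding proof supplies a faithful curved plane arc $\alpha$ over $K$. The arc $(\alpha,g)$ is faithful and curved, hence definable. By Proposition 4.5(i), the curved arc $(\alpha,\sqrt g)$ is definable.

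A place of $K'$ at which $\alpha-\alpha(0)$ vanishes lies over $\mathcal O$. It is therefore the place of analytic germs or its Galois conjugate. At the conjugate place, $\sqrt g$ has residue $-\sqrt{g(0)}$. So $(\alpha,\sqrt g)$ is faithful over $K'$. ∎

The arc that we want to define need not be faithful or curved. It always has companions that are.

**Proposition 5.4** (Descent). *Every arc $\gamma$ in $\mathbb R^3$ over a realized field $K$ is definable.*

*Proof.* Write vectors in an orthonormal frame whose third axis is parallel to $\gamma'(0)$. Fix a rational $r>0$ with $r|\gamma''(0)|<|\gamma'(0)|^2$ and an angle $0<\phi<\pi$. Put
$$y=\gamma(0)+r(\cos\phi,\sin\phi,0).$$
We construct a definable companion with base point $y$. Two values of $\phi$ and Lemma 3.2(iii) then finish the proof.

*Construction.* For $\sigma\in t\mathcal O$, impose
$$\delta_1=y_1+\sigma,\qquad\langle\delta-\gamma,\gamma'\rangle=0,\qquad|\delta-\gamma|^2=r^2 .$$
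The second equation eliminates $\delta_3$, because $\gamma_3'(0)\ne0$. The third becomes a quadratic equation over $\mathcal O$ for $w=\delta_2-\gamma_2$. At $t=0$ it reads $w^2=r^2\sin^2\phi$, so its discriminant $g$ has $g(0)>0$. The root with $w(0)=r\sin\phi$ gives a companion $\delta$ with base point $y$. It is an arc over $K'=K(\sqrt g)$, which is realized by Lemma 5.3. It remains to choose $\sigma$ so that $\delta$ is faithful over $K'$ and curved.

*Faithfulness.* The function $h=|y-\gamma|^2-r^2$ is nonzero, since $h''(0)>0$. Let $Z$ be the finite set of places $V\neq\mathcal O$ of $K$ at which $h$ vanishes or a coordinate of $\gamma$ has a pole. Suppose that $\sigma$ vanishes at no place of $Z$.

Let $\delta-y$ vanish at a place of $K'$, lying over the place $V$ of $K$. Then $\sigma$ vanishes at $V$. If $\gamma$ has no pole at $V$, the identity $|\delta-\gamma|^2=r^2$ shows that $h$ vanishes at $V$. Hence $V=\mathcal O$. If $K'\ne K$, conjugation exchanges the two roots $w$. At the conjugate of the place of analytic germs, $\delta_2-y_2$ thus has residue $-2r\sin\phi\neq0$. So $\delta$ is faithful.

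A suitable function $\sigma_0$ exists: take a general linear form in a faithful arc over $K$ with base point $0$. For each $V\in Z$, at most one real $c$ makes $\sigma_0+ct^2$ vanish at $V$, since two such values would force $\sigma_0$ to vanish there. So $\sigma=\sigma_0+ct^2$ is suitable for all but finitely many $c$.

*Curvature.* The solution has the form $\delta(t)=\Psi(t,\sigma(t))$, where $\Psi$ is analytic and does not depend on the choice of $\sigma$. The vector $e=\partial_2\Psi(0,0)$ has first coordinate $1$ and is orthogonal to $\gamma'(0)$. By Lemma 3.2(i), it is independent of $\delta'(0)$. Adding $ct^2$ to $\sigma_0$ leaves $\delta'(0)$ unchanged and adds $2ce$ to $\delta''(0)$. So $\delta$ is curved for all but at most one $c$. ∎

### 5.3. Proof of the main theorem

*Proof of Theorem 2.3.* (i) Let $t_0\in[a,b]$. The germ $\gamma(t_0+t)$ is an arc over a field obtained from $\mathbb R(t)$ by finitely many extensions as in Lemma 5.3. By Proposition 5.4, $\gamma(I)\in\mathfrak M(\mathbb R)$ for arbitrarily small intervals $I$ about $t_0$.

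At $a$ and $b$, remove the part beyond the endpoint by intersecting with a closed unit ball whose boundary crosses the arc transversally there. By compactness, the image of $\gamma$ is a finite union of the resulting sets.

(ii) By (i), the image is obtained from finitely many points $c_1,\dots,c_m\in\mathbb R^3$ by an expression in Boolean operations and dilations of rational radius. Fix this expression. The tuples $(c_1,\dots,c_m)$ for which its value is the image of $\gamma$ form a nonempty set. This set is first-order definable in the real field with real algebraic parameters. By the Tarski–Seidenberg principle [3], it contains a real algebraic tuple.

Proposition 4.6 puts the points of that tuple in $\mathfrak M(\mathbb Q)$, so the image lies in $\mathfrak M(\mathbb Q)$. To compute a formula, enumerate the rational constant formulas and test each by quantifier elimination. ∎

## 6. The Scope of Universality

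### 6.1. Elements of bounded degree

One might hope to repair closure by adding tori and a few further kinds of element to the balls. No repair of bounded degree exists, even if arbitrary Boolean combinations are allowed.

**Corollary 6.1** (Unbounded degree). *For every $\Delta$, some rational constant formula has a support over $\varepsilon_0$ that is not a Boolean combination of polynomial equalities and inequalities of degree at most $\Delta$.*

*Proof.* Take the curve $(t,t^{\Delta+1},0)$, $0\le t\le1$, and finitely many polynomials of degree at most $\Delta$. Those that vanish on the curve vanish on the whole plane $z=0$. The others have constant sign near a general point of the curve. A Boolean combination that contains the curve therefore contains an open piece of the plane. ∎

### 6.2. Faces

Let $C$ be a point or a smooth semi-algebraic curve, and let $\rho\geq0$. The *pipe* $T(C,\rho)$ is the set of points $c+v$ with $c\in C$, $v$ normal to $C$ at $c$, and $|v|=\rho$. For a point $C$ it is a sphere.

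**Proposition 6.2** (Faces; cf. [14]). *Over a ball-GEL in $\mathbb R^3$, the boundary of the support of a constant formula lies in a finite union of pipes. It contains no open piece of a plane.*

*Proof.* The first assertion holds for balls, and it is preserved by Boolean operations and translations. Suppose that it holds for $X$. By semi-algebraic choice and stratification [3], partition $\partial X$ into finitely many points, smooth curves and smooth surfaces with the following property. Each surface lies in one pipe $T(C,\rho)$, and its points are written $x=c(x)+v(x)$ with $c$ smooth. Here $\rho>0$ for reasons of dimension. Differentiating $|x-c(x)|^2=\rho^2$ shows that $v(x)$ is normal to the surface.

A point $y\in\partial\Diamond_rX$ has a nearest point $x\in\partial X$, at distance $r$. The vector $y-x$ is normal to the piece that contains $x$. If that piece is a point or a curve $C'$, then $y\in T(C',r)$. If it is a surface, then $y\in T(C,|\rho\pm r|)$. This proves the first assertion.

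On a flat open piece of a surface, $v$ would be locally constant. Then $c=x-v$ would have rank two, although its values lie on $C$. ∎

Thus the union of the twelve edges of the unit cube is a support, and the cube itself is not.

### 6.3. Cusps

**Proposition 6.3** (Regularity cannot be dropped). *The image of $\gamma(t)=(t^4,t^5,t^6)$, $0\le t\le1$, is not the support of a constant formula over any ball-GEL in $\mathbb R^3$.*

*Proof.* A support is a Boolean combination of dilations and complements of closed balls. It is thus a Boolean combination of semi-algebraic sets $U_1,\dots,U_m$, each a union of open balls of one common radius $r$. Suppose that it equals the image of $\gamma$. Choose $0<\epsilon<1$ such that each $U_i$ either contains or misses $\Gamma=\gamma((0,\epsilon))$.

Fix $0<t<\epsilon/2$. For large $j$, the point $x_j=\gamma(t)+\gamma''(t)/j$ is off the curve and lies in every $U_i$ that contains $\Gamma$. Some $U_i$ must distinguish it from $\gamma(t)$. So $x_j$ lies in a ball $B(c_j,r)$ that misses $\Gamma$. From $|x_j-c_j|<r\le|\gamma(t)-c_j|$ we get $\langle\gamma''(t),c_j-\gamma(t)\rangle>0$.

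Let $\gamma(t)+r\nu$ be a limit point of the $c_j$. Then $|\nu|=1$ and
$$\langle\nu,\gamma''(t)\rangle\ge0,\qquad\langle\nu,\gamma(u)-\gamma(t)\rangle\le\frac{|\gamma(u)-\gamma(t)|^2}{2r}\quad(0<u<\epsilon).$$
Put $u=\lambda t$. The polynomial
$$P_t(\lambda)=\nu_1t^4(\lambda^4-1)+\nu_2t^5(\lambda^5-1)+\nu_3t^6(\lambda^6-1)$$
satisfies $P_t''(1)\ge0$, and $P_t\le Ct^8$ on $[\frac12,2]$ for a constant $C$ independent of $t$. The vector $(\nu_1t^4,\nu_2t^5,\nu_3t^6)$ has norm at least $t^6$.

Divide by this norm and let $t\to0$ along a suitable sequence. The limit is a nonzero combination $P$ of $\lambda^4-1$, $\lambda^5-1$ and $\lambda^6-1$, with $P\le0$ on $[\frac12,2]$ and $P''(1)\ge0$. Since $P(1)=0$ is a local maximum, $P'(1)=P''(1)=P'''(1)=0$. But $P'$ is $\lambda^3$ times a nonzero polynomial of degree at most two, and cannot have a triple zero at $1$. ∎

## 7. The Plane: Evaluation on the Elements

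A *net* is a finite plane graph whose edges are circular arcs, each at most a quarter of its circle. Isolated vertices are allowed. Its *size* is the number of its vertices and edges. It *carries* a set that is a union of its vertices, open edges and faces.

**Theorem 7.1** (Linear size). *For every constant formula $\varphi$ over $\mathbb R^2$ there is a constant $C_\varphi$ with the following property. Over any ball-GEL with $n\ge2$ elements, the support of $\varphi$ is carried by a net of size at most $C_\varphi n$. Each vertex and circle of the net is obtained by arithmetic and square roots from the constants of $\varphi$ and at most $C_\varphi$ elements. For fixed $\varphi$, the support is computable in $O(n\log n)$ steps on a real RAM with exact square roots.*

*Proof.* A family of arcs has *density* $\lambda$ if, for every $\rho>0$, each closed disk of radius $\rho$ meets at most $\lambda$ arcs of length at least $\rho$. We prove the theorem by induction on $\varphi$, together with a bound on the density of the net that depends only on $\varphi$. We use two observations.

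(a) If a net has density $\lambda$, any family of subarcs of its edges with disjoint interiors has density $O(\lambda)$. Indeed, a subarc of length at least $\rho$ that meets the disk has length at least $\rho$ inside the concentric disk of radius $2\rho$. A whole edge has length at most $4\pi\rho$ there.

(b) Suppose that each open edge $e$ carries, on one side, its open normal segments of some length $r_e$, and that all these segments are pairwise disjoint. Then a disk of radius $\rho$ meets $O(1)$ edges that have length at least $\rho$ and $r_e\ge\rho/8$. To see this, take a subarc of length $\rho$ that meets the disk and move it along the segments. Its length is an affine function of the distance moved, nonnegative up to $r_e$. So it remains at least $\rho/2$ up to the distance $\rho/16$. The swept regions are disjoint, have area at least $\rho^2/32$, and lie in a disk of radius $3\rho$.

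*Atomic propositions.* The boundary of a union of $n$ disks has $O(n)$ arcs [7] and is computable in $O(n\log n)$ steps [5]. Give each edge the radii of its disk as segments. A point inside such a radius has the outer endpoint as its unique nearest point of the boundary, so the segments are disjoint. An edge of length at least $\rho$ has radius at least $\rho/2$. By (b), the density is $O(1)$.

*Boolean operations and displacement.* Complement keeps the net, and displacement translates it. For a binary connective, overlay two nets of size at most $N$ and density $\lambda\geq1$. Charge each pair of edges that meet to the shorter one. An edge of length $\rho$ lies in a disk of radius $\rho$, so it is charged at most $\lambda$ times. The overlay has size $O(\lambda N)$, and density $O(\lambda)$ by (a). For bounded $\lambda$, a plane sweep computes it in $O(N\log N)$ steps.

*Dilation.* Let a net of size $N$ and density $\lambda$ carry $X$. We may assume $\partial X\neq\emptyset$. Call the vertices and open edges in $\partial X$ *sites*, and put
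$$L=\{y\mid\operatorname{dist}(y,\partial X)=r\}.$$
We have $\Diamond_rX=X\cup\Diamond_r\partial X$, and membership in $X$ is constant on connected sets that miss $\partial X$. So any net whose vertices and edges make up $L$ carries $\Diamond_rX$.

By [16], the Voronoi diagram of the sites has size $O(N)$, has conic or straight edges, and is computable in $O(N\log N)$ steps. Within the cell of a site, $L$ lies on at most two circles concentric with that site, possibly of radius zero. Each circle meets a Voronoi edge in $O(1)$ components. So $L$ is a net of size $O(N)$, computable within the same bound, and point location determines which of its cells belong to $\Diamond_rX$. Its vertices are intersections of two of these circles, circles of radius zero, or points that cut a circle into quarters. Each depends on at most two sites.

It remains to bound the density. The open segments from the edges of $L$ to their nearest points on the sites have length $r$ and are pairwise disjoint. For $\rho\le8r$, observation (b) applies.

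Let $\rho>8r$. An edge of length at least $\rho$ spans an angle of at most $\pi/2$. It therefore projects to a subarc of a site of length at least $\rho-\pi r/2\ge\rho/2$. If the edge meets a disk of radius $\rho$, this subarc meets the concentric disk of radius $2\rho$. Projections from the same side of a site have disjoint interiors. Cover the larger disk by $O(1)$ disks of radius $\rho/2$ and apply (a). This gives $O(\lambda)$ edges.

Erosion follows by duality. ∎

In particular, a single point defined in the plane by a rational constant formula, over disks with rational centres and radii, is constructible by ruler and compass. The point $(\sqrt[3]2,0)$ is not definable in this way, whereas $(\sqrt[3]2,0,0)$ is definable in space by Proposition 4.6.

## 8. Discussion: Open Problems

1. *All algebraic curves.* Is every compact regular arc of an algebraic curve in $\mathfrak M(\mathbb R)$? We have not proved this. By Proposition 5.4, a counterexample cannot have a regular parametrization by square roots, even one that is many-to-one on the complex curve. The question is thus related to Zariski's problem on the algebraic uniformization of curves by radicals; see [12].
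2. *Singular arcs.* Which cusps are definable? The obstruction in Proposition 6.3 uses the torsion of the arc, and does not apply to plane cusps.
3. *Size of formulas.* Our proof gives no useful bound on the size of a formula that defines a rational curve of degree $d$. In the plane, can $C_\varphi$ be taken polynomial in the size of $\varphi$?

## 9. Conclusion

For formulas without variables, the closure problem for balls has different answers in the two dimensions used in imaging. In the plane, circular arcs suffice, and a fixed query needs only linearly many of them. In space, one ball and rational constants generate every real algebraic point and every effective regular square-root curve. Algebraic shapes of unbounded degree are therefore forced by the morphological operations themselves, before any quantifier is used.
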